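\documentclass[aps,pra,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Gaussian Universality of Amplitude Encoding and an Accuracy Barrier for Quantum Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Amplitude encoding stores $d=2^n$ features in $n$ qubits. When different classes have nearly the same average encoded state, the loss of a variational classifier is known to stay near its chance value. This leaves open whether the accuracy is also limited, and whether joint measurements on many copies or coherent data re-uploading can remove the obstacle. We answer both questions for broad families of high-dimensional data by proving a central limit theorem. For log-concave data of effective dimension $r$, no quantum algorithm can tell the data from the Gaussian with the same mean and covariance, unless it uses about $r^{1/2}$ copies of the encoded state or $r^{1/3}$ calls to the encoding unitary. For data that only satisfy a Poincar\'e inequality, such as the outputs of Lipschitz generative networks, the thresholds are $r/\sqrt d$ and its square root. All four thresholds are optimal up to powers of $n$. Below them, the loss barrier becomes an accuracy barrier for every architecture, and repeated measurement of one observable needs the fewest copies up to a constant factor. As a by-product, every isotropic convex body yields an approximate real state design of order $o(\sqrt d)$.
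\end{abstract}

\maketitle

\section{Introduction}

Quantum machine learning on classical data starts by encoding the data into a quantum state. Amplitude encoding is the most compact of the standard methods, since it places $d=2^n$ features in $n$ qubits. This compression is useful only if a quantum circuit can still reach the features that determine the label.

One known obstacle is concentration of the average encoded state. Li \emph{et al.}~\cite{li} established it for deep angle encodings. Wang, Wang, Qi and Wu~\cite{wang} found simple data models in which amplitude encoding gives different classes almost the same average state, and they observed the same effect on image datasets. They also derived a loss barrier: if the average states are close, the cross-entropy of a variational classifier stays near the value for random guessing.

The average state, however, is only the first moment of an ensemble. The classes $\{\ket0,\ket1\}$ and $\{\ket+,\ket-\}$ both average to $I/2$, yet a few repeated $Z$ measurements tell them apart. A general classifier can measure many copies jointly, or interleave the encoding with its own gates as in data re-uploading~\cite{perez}. Such classifiers depend on high moments of the data, about which the loss barrier says nothing. It has therefore remained unclear whether the limitation belongs to amplitude encoding or only to the simplest classifier built on it.

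In this work we show that in high dimension it belongs to the encoding. Under standard concentration assumptions, which allow strongly dependent features, every quantum classifier behaves as if each class were Gaussian. We determine how many copies or calls are needed before this fails. For data of effective dimension comparable to $d$, both numbers are exponential in $n$. We deduce a bound on the prediction accuracy of all such classifiers, and show that the Bures distance between the average states determines the number of copies required.

Sec.~\ref{II} defines the classifiers and the data assumptions. Sec.~\ref{III} states the results and compares them with earlier work, and Sec.~\ref{IV} concludes. The proofs are in the appendices.

\section{Preliminary and Framework}\label{II}

Throughout, $C$ denotes a universal constant whose value may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm or the norm of a state vector, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor.

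\subsection{Amplitude encoding}

A nonzero feature vector $x\in\R^d$, with $d=2^n$, is encoded as
\[
\ket{\psi(x)}=\frac1{|x|}\sum_i x_i\ket i,\qquad \rho(x)=\ket{\psi(x)}\bra{\psi(x)}.
\]
We compare states by the trace distance $T(\rho_1,\rho_2)=\frac12\|\rho_1-\rho_2\|_1$ and by the Bures distance
\[
B(P,Q)=\big(\Tr P+\Tr Q-2\|P^{1/2}Q^{1/2}\|_1\big)^{1/2}.
\]
The latter is a metric on all positive semidefinite matrices~\cite{bhatia}. It satisfies $B(\E uu^\top,\E vv^\top)^2\le\E|u-v|^2$ for random vectors $u,v$, and $B^2\le2T$ for states.

\subsection{Quantum classifier}

A \emph{$k$-copy classifier} is an arbitrary measurement on $\rho(x)^{\otimes k}$ whose outcome is a label. This includes the classifier of Ref.~\cite{wang} evaluated with $k$ shots, kernel estimation with $k$ swap tests, and all adaptive or entangled strategies.

To describe re-uploading, we add a blank state $\ket\bot$ orthogonal to all $\ket i$ and put
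\begin{equation}\label{eq:U}
U_x=\exp\Big[\frac\pi2\big(\ket{\psi(x)}\bra\bot-\ket\bot\bra{\psi(x)}\big)\Big],
\end{equation}
so that $U_x\ket\bot=\ket{\psi(x)}$. A \emph{$q$-call classifier} is a circuit that uses $U_x$, $U_x^\dagger$ or their controlled versions $q$ times in total. Its other gates and measurements are arbitrary but independent of $x$. An algorithm that treats the encoding circuit as a black box must work for the choice~\eqref{eq:U}, so our bounds apply to it.

Neither model restricts the depth, the number of ancillas, the optimizer or the training set. The classifier may even know the class distributions exactly. For $K$ equally likely classes, its prediction accuracy $\mathcal A$ is the probability that it labels a new sample correctly.

\subsection{Data assumptions}

Let $x$ be a random feature vector that is almost surely nonzero and has a finite second moment. For $1\le r\le d$, we say that $x$ has \emph{effective dimension} $r$ if the Poincar\'e inequality
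\begin{equation}\label{eq:poincare}
\Var f(x)\le\frac{\E|x|^2}{r}\,\E|\nabla f(x)|^2
\end{equation}
holds for all locally Lipschitz $f$. Both this condition and the encoding are unchanged by rescaling. We therefore normalize each class so that $\E|x|^2=1$, and write $m$ for its mean and $\Sigma$ for its covariance. Two large families satisfy the condition.

\emph{Generative models.} If $x=G(z)$, where $z$ is a standard Gaussian vector and $G$ is $\ell$-Lipschitz, then Eq.~\eqref{eq:poincare} holds for $r\le\ell^{-2}$ by the Gaussian Poincar\'e inequality.

\emph{Log-concave data.} These are distributions with a density $e^{-V}$ on their affine hull, where $V$ is convex. Examples are the uniform distribution on any convex body, and any affine image of independent uniform, Gaussian or Laplace variables. The recently proved Kannan--Lov\'asz--Simonovits (KLS) theorem~\cite{bkl,bk} states that every log-concave $x$ satisfies
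\begin{equation}\label{eq:kls}
\Var f(x)\le C\|\Sigma\|\,\E|\nabla f(x)|^2 .
\end{equation}
Thus $r$ can be taken of order $\min\{d,1/\|\Sigma\|\}$. Using the earlier bound of Ref.~\cite{klartag23}, which has $Cn$ in place of $C$, would only change powers of $n$ below.

The \emph{Gaussian twin} of $x$ is $g\sim\mathcal N(m,\Sigma)$. Applying Eq.~\eqref{eq:poincare} to linear functions and to the norm gives
\begin{equation}\label{eq:basic}
\|\Sigma\|\le\frac1r,\qquad \E(|x|-1)^2=2-2\E|x|\le2\Var|x|\le\frac2r .
\end{equation}
By the first bound, $g$ also has effective dimension $r$.

\section{Main Results}\label{III}

Our bounds contain an error parameter $\eta$, which depends on the data and the classifier as follows:
\begin{equation}\label{eq:eta}
\begin{array}{c|c|c}
\eta & \quad k\text{ copies}\quad & \quad q\text{ calls}\quad\\ \hline
\text{general data} & k\sqrt{nd}/r & q^2\sqrt{nd}/r\\
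\text{log-concave data} & n^2k/\sqrt r & n^2\sqrt{q^3/r}
\end{array}
\end{equation}
Suppose that $k$ and $q$ are polynomial in $n$. Then $\eta$ is exponentially small in $n$ for general data with $r\ge d^{1/2+c}$, and for log-concave data with $r\ge d^{c}$, for any fixed $c>0$.

\subsection{Accuracy barrier}

Let $\bar\rho_a=\E\rho(x)$ be the average encoded state of class $a$, and let $m_a$ be its mean.

\begin{theorem}\label{thm:barrier}
Consider $K$ equally likely classes, each of effective dimension $r$. Suppose that $B(\bar\rho_a,\bar\rho_b)\le\beta$ for all $a,b$. Then every $k$-copy classifier satisfies
\[
\mathcal A\le\frac1K+C\big(\sqrt k\,\beta+\eta\big).
\]
If also $|m_a-m_b|\le\delta$ for all $a,b$, then every $q$-call classifier satisfies
\[
\mathcal A\le\frac1K+C\big(q(\beta+\delta)+\eta\big).
\]
Here $\eta$ is given by the first row of Eq.~\eqref{eq:eta}, and the second row may be used if all classes are log-concave.
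\end{theorem}

The hypothesis $T(\bar\rho_a,\bar\rho_b)\le\epsilon$ of the loss barrier in Ref.~\cite{wang} gives $\beta=\sqrt{2\epsilon}$. For high-dimensional data, Theorem~\ref{thm:barrier} draws a stronger conclusion from it in two respects. First, it bounds the accuracy, whereas a loss near $\ln K$ is compatible with perfect classification at a small margin. Second, it covers classifiers that are nonlinear in $\rho(x)$. The term $\delta$ is needed because a controlled $U_x$ detects the sign of $x$, and it vanishes for centered data.

Appendix~\ref{app:barrier} deduces Theorem~\ref{thm:barrier} from the next result.

\subsection{Gaussian universality of amplitude encoding}

\begin{theorem}\label{thm:clt}
Let $x$ have effective dimension $r$, and let $g$ be its Gaussian twin. For every $k$-copy or $q$-call classifier, the output distributions on the random inputs $x$ and $g$ differ in total variation by at most $C\eta$, with $\eta$ as in Eq.~\eqref{eq:eta}. If $\Sigma$ is a multiple of the identity, the factor $\sqrt n$ in the first row can be omitted.
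\end{theorem}

In other words, all structure beyond the mean and covariance is invisible while $\eta$ is small. Combining the last sentence of the theorem with Eq.~\eqref{eq:kls} gives the following.

\begin{corollary}\label{cor:design}
Let $x$ be centered and log-concave, with covariance proportional to the identity. Let $u$ be uniform on the unit sphere of $\R^d$. Then
\[
T\big(\E\rho(x)^{\otimes k},\,\E\rho(u)^{\otimes k}\big)\le\frac{Ck}{\sqrt d}.
\]
\end{corollary}

Theorem~\ref{thm:clt} is proved in Appendix~\ref{app:clt}. The idea is that the data enter a quantum circuit in only two ways, through a ket or through a bra. Two derivatives of the same kind give a tensor whose Frobenius norm does not grow with $d$. Among any three derivatives, two are of the same kind, and Gaussian integration by parts removes the remaining one. This controls the third and higher derivatives, which are the ones that detect departures from the Gaussian twin.

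The closest earlier results that we know fall into three groups.

First, states with independent random phases or signs are approximate designs for $k\ll\sqrt d$~\cite{jls,bs}, and Proposition~2 of Ref.~\cite{wang} treats one copy of i.i.d.\ symmetric features. These proofs rely on independence. For centered data, the encoded Gaussian twin is a real analogue of the Scrooge ensemble. The moments of that ensemble, and its emergence in many-body systems, are studied in Refs.~\cite{mcginley,mok}. Theorem~\ref{thm:clt} needs no independence, symmetry or dynamics, and it allows coherent calls.

Second, the central limit theorem for convex bodies~\cite{klartag07} concerns typical low-dimensional marginals. Jiang, Lee and Vempala~\cite{jlv} linked the KLS conjecture to the approximate normality of the inner product of two independent isotropic log-concave vectors. Since moments of overlaps control design errors, their result is a precursor of Corollary~\ref{cor:design} for fixed $k$. Theorem~\ref{thm:clt} reaches the optimal range of $k$ and permits general means and covariances.

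Third, the exponent $1/3$ is familiar from the collision problem for discrete oracles~\cite{as}. Here it holds for every log-concave distribution of amplitudes. It does not follow from the copy bound, because simulating $q$ calls with $O(q^2)$ copies~\cite{kimmel} yields only the exponent $1/4$.

\subsection{Optimality of measuring one observable}

The copy bound of Theorem~\ref{thm:barrier} is attained by the simplest kind of classifier.

\begin{proposition}\label{pro:upper}
Consider two equally likely classes of effective dimension $r$, with $\beta=B(\bar\rho_1,\bar\rho_2)>0$. There is an observable $H$ with $\|H\|\le1$ such that measuring $H$ on $k$ separate copies and thresholding the average gives error probability at most
\[
C\Big(\frac1{k\beta^2}+\frac1{r\beta^4}\Big).
\]
Let $\eta_1$ be the value of $\eta$ for one copy. If $\beta^2\ge C_0\eta_1$ for a sufficiently large universal constant $C_0$, then the least number of copies with which any classifier reaches accuracy $2/3$ is $\Theta(\beta^{-2})$.
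\end{proposition}

In this range the average states, which Ref.~\cite{wang} used as a diagnostic, determine the cost of classification. Entangled measurements can save at most a constant factor.

\subsection{Tightness of the thresholds}

\begin{proposition}\label{pro:tight}
In each of the following cases there is a distribution of effective dimension $\Omega(r)$ that can be distinguished from its Gaussian twin with accuracy $2/3$.

(i) For sufficiently large $r\le d$, there is a log-concave distribution for which $O(r^{1/2})$ copies or $O(r^{1/3})$ calls suffice.

(ii) For sufficiently large $d$ and $\sqrt d\le r\le d$, there is a distribution for which $O(r/\sqrt d)$ copies or $O\big((r/\sqrt d)^{1/2}\big)$ calls suffice.
\end{proposition}

Hence all four thresholds in Eq.~\eqref{eq:eta} are optimal up to powers of $n$. The example in (i) is the uniform distribution on a cube. Classically, the statistic $\sum_ix_i^4/|x|^4$ separates it from its twin with error tending to zero. This statistic is a function of $\rho(x)$, so the difficulty does not come from losing the norm or the sign of $x$. The information is present in the state, but for $r=d$ it takes exponentially many copies or calls to read. Particular tasks on which amplitude-encoded input is exponentially weaker than classical input were given in Ref.~\cite{cotler}. Both propositions are proved in Appendix~\ref{app:props}.

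\section{Conclusion}\label{IV}

We have shown that amplitude encoding exposes only the mean and covariance of high-dimensional concentrated data, and we have located the number of copies and calls at which this stops being true. Within that range, neither deeper circuits nor joint measurements nor black-box re-uploading can separate classes whose first two moments agree. Higher-order structure has to be moved into the first two moments by nonlinear preprocessing, or be loaded by a different encoding.

The Poincar\'e assumption excludes discrete and strongly clustered classes, although Theorem~\ref{thm:clt} applies separately to each component of a mixture. Whether a given real dataset has large effective dimension is an empirical question that we have not addressed.

\appendix

\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

If the output distributions of all classes are within total variation distance $\theta$ of that of class 1, then $\mathcal A\le1/K+\theta$. By Theorem~\ref{thm:clt}, it is enough to compare the Gaussian twins of two classes, say 1 and 2. Put $\sigma=r^{-1/2}$.

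Let $P_a=m_am_a^\top+\Sigma_a$. Comparing $x$ with $x/|x|$ and using Eq.~\eqref{eq:basic} gives $B(P_a,\bar\rho_a)\le\sqrt2\sigma$. Hence $b:=B(P_1,P_2)\le\beta+3\sigma$. The $d\times(d+1)$ matrices $X_a=[m_a,\Sigma_a^{1/2}]$ satisfy $X_aX_a^\top=P_a$. By the singular value decomposition of $X_2^\top X_1$, there is an orthogonal matrix
\[
O=\begin{pmatrix}o&w^\top\\ v&O'\end{pmatrix}
\quad\text{with}\quad \|X_1-X_2O\|_F=b ,
\]
where $o$ is a scalar.

The first columns of $X_1-X_2O$ and $X_1O^\top-X_2$ show that $|m_1-om_2|$ and $|m_2-om_1|$ are at most $b+\sigma$. Choose $s=\pm1$ with $so=|o|$. Since
\[
(m_1-om_2)-s(m_2-om_1)=(1+|o|)(m_1-sm_2),
\]
we get $|m_1-sm_2|\le2(b+\sigma)$.

The other columns give $\|\Sigma_1^{1/2}-m_2w^\top-\Sigma_2^{1/2}O'\|_F\le b$. The matrix $O'$ is an isometry on $w^\perp$, so it agrees there with an orthogonal matrix $\tilde O$. At most one direction remains, and it contributes at most $2\sigma$. Therefore $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\tilde O\|_F\le b+2\sigma$.

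Couple the twins as $g_1=m_1+\Sigma_1^{1/2}z$ and $g_2=m_2+\Sigma_2^{1/2}\tilde Oz$, with $z$ standard Gaussian. Using Eq.~\eqref{eq:basic} to normalize,
\begin{equation}\label{eq:couple}
\E\|\psi(g_1)-\psi(g_2)\|\le|m_1-m_2|+\beta+C\sigma .
\end{equation}
For $q$ calls, we have $\|U_{g_1}-U_{g_2}\|\le\frac\pi2\|\psi(g_1)-\psi(g_2)\|$. The output distributions thus differ by at most $Cq(\delta+\beta+\sigma)$.

For $k$ copies, we first multiply class 2 by $s$. This changes neither $\rho(x)$ nor $\Sigma_2$, and it makes the right side of Eq.~\eqref{eq:couple} at most $C(\beta+\sigma)$. We then use
\[
T\big(\rho(g_1)^{\otimes k},\rho(g_2)^{\otimes k}\big)\le\sqrt k\,\|\psi(g_1)-\psi(g_2)\|.
\]
Finally, $\sqrt k\sigma\le\eta$ and $q\sigma\le\eta$ in the respective cases, because $r\le d$. \qed

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

We may assume $\eta\le1$. Put $\kappa=k$ for copies and $\kappa=q^2$ for calls.

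\subsection{The third derivative of a quantum classifier}

Fix a $\pm1$-valued function of the output label. We extend its expectation to a smooth function $f$ on $\R^d$.

For $k$ copies the expectation is $\Tr[H\rho(x)^{\otimes k}]$, where $H$ is Hermitian and $\|H\|\le1$. We set
\[
f(y)=p_k(|y|)\Tr[H\rho(y)^{\otimes k}],\qquad p_k(s)=\Pr\big[\mathrm{Poisson}(ks^2)\ge k\big].
\]
For $q$ calls, $f(y)$ is the expectation obtained when $\ket{\psi(x)}$ in Eq.~\eqref{eq:U} is replaced by $\ket y=\sum_iy_i\ket i$. The gate remains unitary for every $y$.

\begin{lemma}\label{lem:third}
The function $f$ is smooth, it is bounded together with each of its derivatives, and $|\nabla f|\le C\sqrt\kappa$. There are smooth fields $v,w$ of real symmetric tensors, also with bounded derivatives, such that
\begin{equation}\label{eq:third}
\nabla_{ijl}f=\tfrac13\big(\nabla_iv_{jl}+\nabla_jv_{il}+\nabla_lv_{ij}\big)+w_{ijl},
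\qquad \|v\|_F\le C\kappa,\qquad\|w\|_F\le C\kappa^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
We will write $f(y)=F(y,y)$ for a smooth function $F(y,y')$. Let $\partial$ and $\partial'$ denote derivatives in $y$ and $y'$. We will show that on the diagonal $y'=y$ every derivative of $F$ is bounded, and that
\begin{equation}\label{eq:pure}
\|\partial^pF\|_F,\ \|\partial'^{\,p}F\|_F\le C\kappa^{p/2},\qquad p=1,2,3.
\end{equation}
Derivatives along any fixed direction obey
\[
(\partial+\partial')^3=3(\partial+\partial')(\partial^2+\partial'^{\,2})-2(\partial^3+\partial'^{\,3}).
\]
A symmetric tensor is determined by its values on equal arguments, so the lemma follows with
\[
v=3\,\mathrm{Re}(\partial^2F+\partial'^{\,2}F),\qquad w=-2\,\mathrm{Re}(\partial^3F+\partial'^{\,3}F).
\]

\emph{Copies.} Consider the unnormalized coherent states $e(y)=\bigoplus_{j\ge0}k^{j/2}y^{\otimes j}/\sqrt{j!}$. Let $\hat H$ act as $H\otimes I^{\otimes(j-k)}$ on the summands with $j\ge k$, and as zero on the others. Define
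\[
F(y,y')=e^{-ky\cdot y'}\langle e(y'),\hat He(y)\rangle .
\]
Then $F(y,y)=f(y)$. Fix $y$ and put $c(h)=e^{-k|y|^2/2-kh\cdot y}e(y+h)$. Direct calculation gives
\[
F(y+h,y+h')=e^{-kh\cdot h'}\langle c(h'),\hat Hc(h)\rangle,\qquad \langle c(h'),c(h)\rangle=e^{kh\cdot h'} .
\]
Differentiating the second identity shows that $\|\nabla^pc(0)[M]\|^2=p!\,k^p\|M\|_F^2$ for every symmetric tensor $M$ of order $p$. As $\|\hat H\|\le1$, the first identity now gives Eq.~\eqref{eq:pure} and the boundedness of all derivatives.

\emph{Calls.} After deferring measurements, $f(y)=\bra0W(y)^\dagger HW(y)\ket0$, where $W(y)$ is the circuit and $H$ is a Hermitian unitary. This operator is a product of fixed unitaries and $2q$ factors $\exp[\pm\frac\pi2\Pi\otimes(\ket y\bra\bot-\ket\bot\bra y)]$, where $\Pi$ is a control projection. Move the fixed unitaries to the left. Then $f(y)=F(y,y)$, where
\begin{equation}\label{eq:ode}
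F(y,y')=\langle\chi,\Psi_S\rangle,\qquad \frac{d\Psi_s}{ds}=\sum_i\big(y_iR_i-y_i'R_i^\dagger\big)\Psi_s,\qquad S=\pi q .
\end{equation}
Here $\chi$ and $\Psi_0$ are fixed unit vectors. The operators $R_i=R_i(s)$ are piecewise constant in $s$, and at each time they are simultaneous unitary conjugates of $\pm\Pi\otimes\ket i\bra\bot$. Consequently, for all vectors $\phi_i$ and $\phi$,
\begin{equation}\label{eq:row}
\Big\|\sum_iR_i\phi_i\Big\|^2\le\sum_i\|\phi_i\|^2,\qquad \sum_i\|R_i^\dagger\phi\|^2\le\|\phi\|^2 .
\end{equation}
On the diagonal, the propagators $V_{s,s'}$ of Eq.~\eqref{eq:ode} are unitary. Duhamel's formula therefore bounds every derivative of $F$, and for symmetric $M$ it gives
\[
\partial^p\Psi_S[M]=p!\int_{0<s_1<\dots<s_p<S}\ \sum_{i_1,\dots,i_p}M_{i_1\dots i_p}V_{S,s_p}R_{i_p}(s_p)\cdots V_{s_2,s_1}R_{i_1}(s_1)\Psi_{s_1}\,ds_1\cdots ds_p .
\]
Applying the first inequality of Eq.~\eqref{eq:row} $p$ times bounds the norm of the integrand by $\|M\|_F$. Hence $\|\partial^pF\|_F\le S^p$.

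The conjugate $\overline F$ also has the form~\eqref{eq:ode}, with time reversed, $\chi$ and $\Psi_0$ exchanged, $R_i$ replaced by $-R_i$, and $y$ and $y'$ exchanged. This gives the same bound for $\partial'^{\,p}F$.
\end{proof}

It now suffices to prove
\begin{equation}\label{eq:goal}
|\E f(x)-\E f(g)|\le C\eta .
\end{equation}
Indeed, the true expectation on input $y$ is $f(y/|y|)$ for calls and $f(y/|y|)/p_k(1)$ for copies. We have $p_k(1)\ge1/2$, since $k$ is a median of $\mathrm{Poisson}(k)$. By Eq.~\eqref{eq:basic} and the gradient bound, replacing $x$ by $x/|x|$ and $g$ by $g/|g|$ costs at most $C\sqrt{\kappa/r}\le C\eta$.

\subsection{General data}

We use Stein's method together with the Poincar\'e inequality, as in Ref.~\cite{cfp}, along an Ornstein--Uhlenbeck flow. Choose coordinates in which $\Sigma$ is diagonal, with entries $\lambda_i\le1/r$, and put $\xi=x-m$. Indices run over the coordinates with $\lambda_i>0$, since $\xi$ vanishes on the others. With $z$ an independent standard Gaussian vector, define
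\[
y_t=m+\sum_i(s_i\xi_i+\sqrt{\nu_i}\,z_i)e_i,\qquad s_i=e^{-t/\lambda_i},\qquad \nu_i=\lambda_i(1-s_i^2).
\]
Then $y_0=x$, and $y_t$ tends to $g$ in law as $t\to\infty$. Put $u_i(\xi)=\E_z\nabla_if(y_t)$ and $\Theta_{ijl}(\xi)=\E_z\nabla_{ijl}f(y_t)$. Gaussian integration by parts gives
\[
\frac d{dt}\E f(y_t)=-\sum_i\frac{s_i}{\lambda_i}\big(\E\xi_iu_i-\lambda_i\E\nabla_iu_i\big).
\]
The bracket is the covariance of $\xi_i$ with $u_i-\xi\cdot\E\nabla u_i$. Two applications of Eq.~\eqref{eq:poincare} give
\[
\Var\big(u_i-\xi\cdot\E\nabla u_i\big)\le\frac1r\sum_j\Var(\nabla_ju_i)\le\frac1{r^2}\sum_{j,l}s_j^2s_l^2\,\E\Theta_{ijl}^2 .
\]
Let $h(t)=\sum_is_i/\lambda_i$. By the Cauchy--Schwarz inequality and $s_j,s_l\le1$,
\begin{equation}\label{eq:stein}
\Big|\frac d{dt}\E f(y_t)\Big|\le\frac{\sqrt{h(t)}}r\Big(\sum_{i,j,l}s_is_js_l\,\E\Theta_{ijl}^2\Big)^{1/2}.
\end{equation}

The inequality $t/\lambda_l\le\sinh(t/\lambda_l)$ says that $s_l\le\nu_l/(2t)$. Integration by parts and Bessel's inequality therefore give
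\[
\sum_ls_l\|\E_z\nabla_lv(y_t)\|_F^2\le\frac1{2t}\sum_l\|\E_z[z_lv(y_t)]\|_F^2\le\frac{C\kappa^2}t .
\]
Substituting Eq.~\eqref{eq:third} into Eq.~\eqref{eq:stein}, we obtain
\begin{equation}\label{eq:rate}
\Big|\frac d{dt}\E f(y_t)\Big|\le\frac{C\kappa}r\sqrt{h(t)\big(t^{-1}+\kappa\big)} .
\end{equation}

Set $t_0=r^{-2}$. Since $\lambda_i\le1/r$ and $\kappa\le r\le d$,
\[
\int_0^\infty h(t)(1+rt)^2dt\le5d,\qquad
\int_{t_0}^\infty\frac{t^{-1}+\kappa}{(1+rt)^2}\,dt\le\ln(1+r)+1\le Cn .
\]
By the Cauchy--Schwarz inequality, the integral of Eq.~\eqref{eq:rate} over $t\ge t_0$ is at most $C\kappa\sqrt{nd}/r$. Moreover, $\E|y_{t}-x|^2=2\sum_i\lambda_i(1-s_i)\le2dt$. The gradient bound thus gives $|\E f(y_{t_0})-\E f(x)|\le C\sqrt{\kappa d}/r$. This proves Eq.~\eqref{eq:goal} for the first row of Eq.~\eqref{eq:eta}.

If $\Sigma=\lambda I$ with $\lambda>0$, then $h(t)=(d/\lambda)e^{-t/\lambda}$ and $\kappa\lambda\le1$. Integrating Eq.~\eqref{eq:rate} directly over $t>0$ gives $C\kappa\sqrt d/r$, as claimed. The case $\Sigma=0$ is trivial.

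\subsection{A finer estimate for re-uploading}

To reach the exponent $1/3$, we must improve the bound $\|v\|_F\le Cq^2$ on average over Gaussian inputs. The quantity $N(s)$ in the following proof plays the role of the database size in Zhandry's recording method~\cite{zhandry}.

\begin{lemma}\label{lem:fine}
Let $v$ be the field constructed in Lemma~\ref{lem:third} for a $q$-call classifier. Let $y=c+Lz$, where $c\in\R^d$, $L$ is a real $d\times d$ matrix and $z$ is standard Gaussian. For every symmetric matrix $M(z)$,
\[
\E\big|\langle v(y),LM(z)L^\top\rangle\big|\le C\big(\E\|M(z)\|^2\big)^{1/2}\Big(q^{3/2}\|L\|\,\|L\|_F^{1/2}+q^2\|L\|^2\Big).
\]
\end{lemma}

\begin{proof}
Equations~\eqref{eq:ode} and~\eqref{eq:row} keep their form under rotations of the coordinates. We may therefore take $L$ diagonal, with entries $\ell_i\ge0$. Regard $\Psi_s$ as a unit vector depending on $z$ through $y'=y=c+Lz$. Put
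\[
D_i=\frac{\partial}{\partial z_i}=\ell_i(\partial_i+\partial_i'),\qquad N(s)=\sum_i\E\|D_i\Psi_s\|^2 .
\]
Then $N(0)=0$. The generator in Eq.~\eqref{eq:ode} is anti-Hermitian, so
\[
N'(s)=2\,\mathrm{Re}\sum_i\ell_i\,\E\langle D_i\Psi_s,(R_i-R_i^\dagger)\Psi_s\rangle .
\]
By Eq.~\eqref{eq:row}, the sum of the terms with $R_i^\dagger$ is at most $\|L\|\sqrt N$ in absolute value. For the other terms, integration by parts gives
\[
\E\langle D_i\Psi_s,R_i\Psi_s\rangle=\E\langle R_i^\dagger\Psi_s,(z_i-D_i)\Psi_s\rangle .
\]
By Eq.~\eqref{eq:row} again, their sum is at most $\|L\|_F+\|L\|\sqrt N$ in absolute value. Thus $N'\le2\|L\|_F+4\|L\|\sqrt N$. The maximum $N_*$ of $N$ on $[0,S]$ then obeys $N_*\le2S\|L\|_F+4S\|L\|\sqrt{N_*}$, and hence
\[
\sqrt{N_*}\le\sqrt{2S\|L\|_F}+4S\|L\| .
\]
Duhamel's formula and Eq.~\eqref{eq:row} also give $\sum_j\|\partial_j'\Psi_s\|^2\le S^2$. Since $\ell_j\partial_j=D_j-\ell_j\partial_j'$,
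\begin{equation}\label{eq:number}
\Big(\E\sum_j\ell_j^2\|\partial_j\Psi_s\|^2\Big)^{1/2}\le\sqrt{2S\|L\|_F}+5S\|L\| .
\end{equation}
Finally,
\[
\partial^2F[LML^\top]=2\int_0^S\Big\langle\chi,\ V_{S,s}\sum_iR_i\,\ell_i\sum_jM_{ij}\ell_j\partial_j\Psi_s\Big\rangle\,ds .
\]
By Eq.~\eqref{eq:row}, the integrand is at most $\|L\|\|M\|\big(\sum_j\ell_j^2\|\partial_j\Psi_s\|^2\big)^{1/2}$ in absolute value. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:number} give the required bound for $\partial^2F$. Applying the same argument to $\overline F$ gives it for $\partial'^{\,2}F$.
\end{proof}

\subsection{Log-concave data}

Write $x=m+\Sigma^{1/2}\zeta$, where $\zeta\in\R^d$ is log-concave with mean zero and identity covariance. If $\Sigma$ is singular, we give $\zeta$ independent uniform coordinates on its kernel. The only facts about $\Sigma$ that we use are $\|\Sigma\|\le1/r$ and $\Tr\Sigma\le1$. Since $f$ is bounded and continuous, we may assume by approximation that $\zeta$ has compact support.

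We interpolate by stochastic localization~\cite{eldan,lv}, which was applied to central limit theorems in Refs.~\cite{emz,jlv}. Let $\mu_t$ be the law of $\zeta$ conditioned on $t\zeta+Z_t$, where $Z$ is an independent Brownian motion. Let $a_t$, $A_t$ and $\Gamma_t$ be its mean, covariance and third central moment tensor, and put $\alpha_t=\|A_t\|$. We need the following known facts.

(a) The law $\mu_t$ is log-concave and $0\prec A_t\preceq I/t$. For a Brownian motion $W$,
\[
da_t=A_t\,dW_t,\qquad dA_t=\sum_b\Gamma_{t,b}\,dW_{t,b}-A_t^2\,dt ,
\]
where $\Gamma_{t,b}$ is the $b$-th matrix slice of $\Gamma_t$~\cite{lv,kl}.

(b) Let $\tau$ be the third moment tensor of a centered log-concave vector $\omega$ with identity covariance, and write $\tau(u)=\sum_bu_b\tau_b$. Then $\|\tau(u)\|_F\le C|u|$. Indeed, $\langle\tau(u),M\rangle$ is the covariance of $u\cdot\omega$ and $\omega^\top M\omega$, and $\Var(\omega^\top M\omega)\le C\|M\|_F^2$ by Eq.~\eqref{eq:kls}. This quadratic case of KLS is due to Letwin~\cite{letwin}.

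(c) $\Pr[\alpha_t\ge2]\le e^{-1/(Ct)}$ for $t\le1/(Cn)$. This is Lemma~5.2 of Ref.~\cite{kl}, with its third-moment parameter bounded by (b). Together with $\alpha_t\le1/t$, it gives
\begin{equation}\label{eq:alpha}
\int_0^\infty\E\alpha_t^{\,p}\,dt\le Cn^{p-1}\qquad\text{for }p\in\{7/4,\,2,\,5/2\}.
\end{equation}

(d) Let $z,z'$ be independent standard Gaussian vectors. Symmetric $d\times d$ matrices $X_b$ satisfy the matrix Khintchine inequality~\cite{tropp}
\[
\Big(\E\Big\|\sum_bz_bX_b\Big\|^4\Big)^{1/4}\le C\sqrt n\,\Big\|\sum_bX_b^2\Big\|^{1/2}.
\]
A matrix-valued polynomial $Y$ satisfies the Maurey--Pisier inequality~\cite{pisier}
\[
\E\|Y(z)-\E Y\|^2\le(\pi/2)^2\,\E\|z'\cdot\nabla Y(z)\|^2 .
\]

\emph{Step 1: interpolation.} Define $\Phi(a,A)=\E_zf\big(m+\Sigma^{1/2}(a+A^{1/2}z)\big)$. Then $\Phi(a_0,A_0)=\E f(g)$. Also $\E\Phi(a_t,A_t)\to\E f(x)$ as $t\to\infty$, because $f$ is Lipschitz and $\E|\zeta-a_t|^2=\E\Tr A_t\le d/t$.

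The derivative of $\Phi$ with respect to $A$ equals $\frac12\nabla_a^2\Phi$. The two terms containing $\langle A_t^2,\nabla_a^2\Phi\rangle$ in It\^o's formula therefore cancel. Dropping the subscript $t$, the remaining drift is
\[
\mathcal D=\frac12\sum_b\langle\nabla_a^3\Phi,\,Ae_b\otimes\Gamma_b\rangle+\frac18\sum_b\langle\nabla_a^4\Phi,\,\Gamma_b\otimes\Gamma_b\rangle .
\]
The stochastic integrands are bounded, so
\begin{equation}\label{eq:drift}
|\E f(x)-\E f(g)|\le\int_0^\infty\E|\mathcal D_t|\,dt .
\end{equation}

Fix $t$ and condition on $\mu_t$. Let $\tau$ be the third moment tensor of $A^{-1/2}(\zeta-a)$ under $\mu_t$, so that $\Gamma_b=A^{1/2}\tau(A^{1/2}e_b)A^{1/2}$. Put
\[
L=\Sigma^{1/2}A^{1/2},\qquad y=m+\Sigma^{1/2}a+Lz,\qquad J(z)=f(y).
\]
Then $\|L\|^2\le\alpha/r$ and $\|L\|_F^2\le\alpha$. Let $P$ and $Q$ be the symmetrizations of $\sum_{b,c}A_{bc}\,e_b\otimes\tau_c$ and $\sum_{b,c}A_{bc}\,\tau_b\otimes\tau_c$. In these terms,
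\[
\mathcal D=\tfrac12\E_z\langle\nabla^3J,P\rangle+\tfrac18\E_z\langle\nabla^4J,Q\rangle .
\]
We insert Eq.~\eqref{eq:third} and integrate by parts in $z$. With parentheses denoting contraction,
\begin{equation}\label{eq:four}
\begin{aligned}
\E_z\langle\nabla^3J,P\rangle&=\E_z\langle v(y),LP(z)L^\top\rangle+\E_z\langle w(y),L^{\otimes3}P\rangle,\\
\E_z\langle\nabla^4J,Q\rangle&=\E_z\langle v(y),LQ(zz^\top-I)L^\top\rangle+\E_z\langle w(y),L^{\otimes3}Q(z)\rangle .
\end{aligned}
\end{equation}

\emph{Step 2: the terms with $w$.} We have
\begin{equation}\label{eq:PQ}
3P(u)=\tau(Au)+A\tau(u)+\tau(u)A,\qquad 3Q(zz^\top)=\tau\big(A\tau(z)z\big)+2\tau(z)A\tau(z).
\end{equation}
By (b), $\|P(u)\|_F\le C\alpha|u|$. The tensor $Q(u)$ is the symmetrization of $\sum_je_j\otimes\tau(A\tau(u)e_j)$, so (b) also gives $\|Q(u)\|_F\le C\|A\tau(u)\|_F\le C\alpha|u|$.

Apply these bounds to each row of one factor $L$, and bound the other two factors by their operator norm. This shows that $\|L^{\otimes3}P\|_F$ and $(\E_z\|L^{\otimes3}Q(z)\|_F^2)^{1/2}$ are at most $C\alpha\|L\|_F\|L\|^2$. The terms with $w$ in Eq.~\eqref{eq:four} are therefore at most $C\kappa^{3/2}\alpha^{5/2}/r$.

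\emph{Step 3: the terms with $v$.} For any matrix $X$ and unit vector $u$, the symmetry of $\tau$ gives
\[
\sum_b|\tau(Xe_b)u|^2=\|\tau(u)X\|_F^2\le C\|X\|^2 .
\]
By the matrix Khintchine inequality,
\begin{equation}\label{eq:khintchine}
\big(\E_z\|\tau(Xz)\|^4\big)^{1/4}\le C\sqrt n\,\|X\| .
\end{equation}
We claim that
\begin{equation}\label{eq:M}
\big(\E_z\|M(z)\|^2\big)^{1/2}\le Cn\alpha\qquad\text{for }M(z)=P(z)\text{ and for }M(z)=Q(zz^\top-I).
\end{equation}
For $P(z)$ this follows from Eqs.~\eqref{eq:PQ} and~\eqref{eq:khintchine}. The matrix $Q(zz^\top-I)$ is $Q(zz^\top)$ minus its mean. Its part $\tau(z)A\tau(z)$ has norm at most $\alpha\|\tau(z)\|^2$, so Eq.~\eqref{eq:khintchine} covers this part and its mean. For the part $Y(z)=\tau(A\tau(z)z)$, we have $z'\cdot\nabla Y(z)=2\tau(A\tau(z)z')$. We apply the Maurey--Pisier inequality and then Eq.~\eqref{eq:khintchine}, first in $z'$ and then in $z$. This proves the claim.

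For $k$ copies, we combine Eq.~\eqref{eq:M} with $\|v\|_F\le Ck$ and $\|LML^\top\|_F\le\|L\|\|L\|_F\|M\|$. Including Step 2,
\[
|\mathcal D|\le C\Big(\frac{nk\,\alpha^2}{\sqrt r}+\frac{k^{3/2}\alpha^{5/2}}r\Big).
\]
For $q$ calls, we combine Eq.~\eqref{eq:M} with Lemma~\ref{lem:fine}. Including Step 2,
\[
|\mathcal D|\le C\Big(\frac{nq^{3/2}\alpha^{7/4}}{\sqrt r}+\frac{nq^2\alpha^2}r+\frac{q^3\alpha^{5/2}}r\Big).
\]
The assumption $\eta\le1$ gives $k\le r$ and $q^3\le r$, respectively. Equations~\eqref{eq:alpha} and~\eqref{eq:drift} now yield the bounds $Cn^2k/\sqrt r$ and $Cn^2\sqrt{q^3/r}$. This proves Eq.~\eqref{eq:goal} for the second row of Eq.~\eqref{eq:eta}, and completes the proof of Theorem~\ref{thm:clt}. \qed

\section{Proofs of the propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{pro:upper}]
By the Fuchs--Caves theorem~\cite{fc}, there is an orthonormal basis in which the outcome distributions $p_1,p_2$ of $\bar\rho_1,\bar\rho_2$ satisfy $\sum_j(\sqrt{p_1(j)}-\sqrt{p_2(j)})^2=\beta^2$. Let $H$ be diagonal in this basis, with entries $(p_1-p_2)/(p_1+p_2)$, where $0/0=0$. Then
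\[
\Delta:=\Tr H(\bar\rho_1-\bar\rho_2)=\sum_j\frac{(p_1(j)-p_2(j))^2}{p_1(j)+p_2(j)}\ge\beta^2,\qquad \Tr H^2\bar\rho_a\le\Delta .
\]
The function $|y|\Tr H\rho(y)$ is $3$-Lipschitz and differs from $\Tr H\rho(y)$ by at most $\big||y|-1\big|$. Equations~\eqref{eq:poincare} and~\eqref{eq:basic} therefore give $\Var\Tr H\rho(x)\le C/r$ within each class. The average of $k$ outcomes thus has variance at most $\Delta/k+C/r$. Thresholding at the midpoint of the two means and applying Chebyshev's inequality proves the error bound.

Now suppose that $\beta^2\ge C_0\eta_1$. Since $\eta_1\ge r^{-1/2}$, we have $r\beta^4\ge C_0^2$, so $O(\beta^{-2})$ copies suffice. Conversely, Theorem~\ref{thm:barrier} shows that accuracy $2/3$ requires $C(\sqrt k\beta+k\beta^2/C_0)\ge1/6$. Hence $k=\Omega(\beta^{-2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:tight}]
(i) We may take $r$ to be an integer. Let $x$ be uniform on a centered cube in the first $r$ coordinates. It is log-concave and has effective dimension $\Omega(r)$. Put $p_i=x_i^2/|x|^2$. By the law of large numbers, $r\sum_ip_i^2$ tends in probability to $9/5$ for the cube and to $3$ for its twin. In both cases $r^2\sum_ip_i^3$ tends to a constant.

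Measure $k$ copies in the computational basis. Given the input, the number of colliding pairs has mean $\binom k2\sum_ip_i^2$ and variance at most $\binom k2\sum_ip_i^2+k^3\sum_ip_i^3$. By Chebyshev's inequality, it separates the two cases when $k$ is a large constant times $\sqrt r$.

For calls, we use the test of Bravyi, Harrow and Hassidim~\cite{bhh}. Prepare and measure $s=\lceil r^{1/3}\rceil$ copies. With probability $1-o(1)$ the outcomes are distinct, and by Chebyshev's inequality their total weight under $p$ is $(1+o(1))s\sum_ip_i^2$. Amplitude estimation~\cite{bhmt} finds this weight to within ten percent, with probability $0.9$, using $O(\sqrt{r/s})=O(r^{1/3})$ calls. This separates the two cases.

(ii) Put $\ell=\lfloor\sqrt{d/2}\rfloor$ and $t=\ell/r<1$. Let $u,v,w$ be independent and uniform on the unit spheres of $\R^\ell$, $\R^\ell$ and $\R^{d-\ell^2}$, and set
\[
x=\big(\sqrt t\,u\otimes v,\ \sqrt{1-t}\,w\big).
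\]
The unit sphere of $\R^j$ has Poincar\'e constant $1/(j-1)$, and $(u,v)\mapsto u\otimes v$ preserves the length of tangent vectors. By tensorization, $x$ has Poincar\'e constant at most
\[
\max\Big\{\frac t{\ell-1},\ \frac1{d-\ell^2-1}\Big\}=O(1/r).
\]

The first block of the Gaussian twin is an $\ell\times\ell$ matrix of i.i.d.\ centered Gaussians. With probability $1-o(1)$, it carries a fraction $(1+o(1))t$ of the squared norm, and its normalized state has a reduced state of purity $O(1/\ell)$.

In either case, projection onto the first block produces two copies of that block's state, with probability $0.99$, from $O(1/t)$ copies of the input. With amplitude amplification~\cite{bhmt}, $O(1/\sqrt t)$ calls suffice. Apply a swap test to the first tensor factors of the two states. It accepts with probability $1$ for $x$, and with probability $1/2+o(1)$ for the twin. The resulting accuracy exceeds $2/3$ for large $d$, and $1/t=O(r/\sqrt d)$.
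\end{proof}

\end{document}
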